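# On Minimax Robust Detection with Non-Gaussian Linear Signals and Noise of Uncertain Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neyman–Pearson detection of a wide-sense stationary signal when both spectra and distributions are uncertain. The non-Gaussian part of the observation is an unknown, possibly time-varying, linear function of independent symbols. We determine the minimax decay rate of the miss probability, at every signal-to-noise ratio, for two kinds of symbol classes: all unskewed laws with kurtosis at most $\kappa$, where $\kappa\ge3$, and Gaussian scale mixtures whose mixing variable is bounded in convex order. The rate is the infimum of an explicit frequency integral, and a bank of filtered energy detectors attains it. The signal spectrum ranges over an arbitrary set, and the noise spectrum over a weakly closed set bounded away from zero and infinity. Where noise uncertainty can mask the signal, the converse requires that a heavy-tailed component be allowed. For symbols with kurtosis below $3$ in white Gaussian noise, we show that the Gaussian signal is least favorable below an explicit signal-to-noise ratio.

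## I. Introduction

Consider deciding from $N$ real samples whether a random signal is present in noise:

$$
\mathcal H_0:\ Y_n=W_n,\qquad \mathcal H_1:\ Y_n=S_n+W_n,\qquad n=0,\dots,N-1. \tag{1}
$$

Write $\langle a\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}a(\omega)\,d\omega$. Every power spectral density (PSD) below is even, nonnegative and integrable. Suppose the noise is white Gaussian with variance $\sigma^2$, and the signal is an independent stationary Gaussian process with PSD $\phi$. At a fixed false alarm probability, the best exponential decay rate of the miss probability is

$$
\Gamma_{\rm G}(\phi)=\frac12\Big\langle\log\Big(1+\frac{\phi}{\sigma^2}\Big)-\frac{\phi}{\sigma^2+\phi}\Big\rangle. \tag{2}
$$

Zhang and Poor [1] let $\phi$ range over an uncertainty set and found a dominance condition under which one likelihood ratio test is minimax. They left open the extensions to uncertain noise and to non-Gaussian signals or noise. We treat these questions together.

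A PSD alone guarantees nothing, since a signal that is switched off forever with probability $1/2$ has exponent zero. We therefore use a structure shared by single-carrier, multicarrier and spread-spectrum waveforms, and by filtered impulsive noise.

A *symbol class* $\mathcal X$ is a nonempty set of laws on $\mathbb R$ with mean zero, variance one and uniformly bounded fourth moments. A wide-sense stationary process is *$\mathcal X$-linear* if

$$
V_n=\sum_k c_{nk}X_k,
$$

where the $X_k$ are independent with laws in $\mathcal X$ and the real coefficients $c_{nk}$ are deterministic. The detector knows neither the coefficients nor the individual laws. Our problem is

$$
\begin{aligned}
\mathcal H_0:&\quad Y\text{ is $\mathcal X$-linear with PSD } f\in\mathcal U_0,\\
\mathcal H_1:&\quad Y=Z+V,\text{ where $Z$ and $V$ have PSDs } (g,u)\in\mathcal U_1.
\end{aligned} \tag{3}
$$

Here $Z$ is zero-mean stationary Gaussian, and $V$ is $\mathcal X$-linear and independent of $Z$. The process $V$ may represent the signal, the noise or both. We assume the following.

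**(A)** The sets $\mathcal U_0$ and $\mathcal U_1$ are nonempty, and $\mathcal U_0$ is weakly closed in $L^2$. There are constants $0<m\le\bar m<\infty$ with $m\le f\le\bar m$ on $\mathcal U_0$ and $g+u\ge m$ on $\mathcal U_1$.

Closed convex sets and compact sets are weakly closed.

Fix $0<\alpha<1$. Let $\Delta_\alpha$ be the set of detector sequences $\underline\delta=(\delta_N)$ whose false alarm probability is at most $\alpha$ under every law in $\mathcal H_0$. Let $\beta_N(\delta_N;g,u)$ be the supremum of the miss probability over all $\mathcal X$-linear $V$ with PSD $u$. As in [1], the alternative spectra are fixed before the limit is taken:

$$
\Gamma_{\rm MR}=\sup_{\underline\delta\in\Delta_\alpha}\ \inf_{(g,u)\in\mathcal U_1}\ \liminf_{N\to\infty}-\frac1N\log\beta_N(\delta_N;g,u). \tag{4}
$$

Minimax robust detection goes back to Huber [2] and is surveyed in [3]. Error exponents under covariance uncertainty are studied for Gaussian observations in [1], [4], and moment classes are treated for independent observations in [5]. Random signals in known non-Gaussian noise were studied in the weak-signal limit in [6], and the limits imposed by noise uncertainty in [7]. We know of no earlier exact exponent for (3).

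The main results are as follows.

**Theorem 1.** *Assume (A). Suppose that $\mathcal X$ contains $\mathcal N(0,1)$ and the law of a variable $X_*$ with the following dominance property. With $\Psi(a)=\mathbf E\,e^{-aX_*^2/2}$,*

$$
\mathbf E\,e^{-X^TMX/2}\le\det\Psi(M) \tag{5}
$$

*for every positive semidefinite matrix $M$ and every vector $X$ of independent symbols with laws in $\mathcal X$. Define*

$$
J(h;f,g,u)=\frac12\log(1+hg)-\log\Psi\Big(\frac{hu}{1+hg}\Big)-\frac{hf}{2},
\qquad
\Gamma(f,g,u)=\Big\langle\max_{h\ge0}J\Big\rangle. \tag{6}
$$

*(a) The filter-bank energy detectors (12) belong to $\Delta_\alpha$. For every $(g,u)\in\mathcal U_1$, they satisfy*

$$
\liminf_{N\to\infty}-\frac1N\log\beta_N(\delta_N;g,u)\ge\inf_{f\in\mathcal U_0}\Gamma(f,g,u).
$$

*(b) Let $f\in\mathcal U_0$ and $(g,u)\in\mathcal U_1$. Suppose that one of the following holds:*

- *$g+u\ge f$ almost everywhere;*
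- *$u>0$ almost everywhere on $\{g+u<f\}$, and $\mathcal X$ contains a heavy-tailed law, meaning one with $\mathbf E\,e^{\epsilon X^2}=\infty$ for all $\epsilon>0$.*

*Then every $\underline\delta\in\Delta_\alpha$ satisfies*

$$
\limsup_{N\to\infty}-\frac1N\log\beta_N(\delta_N;g,u)\le\Gamma(f,g,u).
$$

*Consequently, if every triple $(f,g,u)$ meets the hypothesis of (b), then*

$$
\Gamma_{\rm MR}=\inf_{f\in\mathcal U_0,\ (g,u)\in\mathcal U_1}\Gamma(f,g,u). \tag{7}
$$

*These statements also hold if $Y$ is known to be Gaussian under $\mathcal H_0$.*

**Theorem 2.** *The following classes contain $\mathcal N(0,1)$ and satisfy (5).*

*(a) For $\kappa\ge3$, the moment class $\mathcal X_\kappa$ of all laws with $\mathbf EX=\mathbf EX^3=0$, $\mathbf EX^2=1$ and $\mathbf EX^4\le\kappa$. Here $X_*$ is the symmetric on-off symbol with values $0,\pm\sqrt\kappa$, and*

$$
\Psi(a)=1-\frac1\kappa+\frac1\kappa e^{-\kappa a/2}.
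$$

*This class contains a heavy-tailed law.*

*(b) For a random variable $R\ge0$ with $\mathbf ER=1$ and $\mathbf ER^2<\infty$, the class of mixtures $\mathcal N(0,R')$ in which the random variance $R'$ is smaller than $R$ in convex order. Here $X_*\sim\mathcal N(0,R)$ and*

$$
\Psi(a)=\mathbf E(1+aR)^{-1/2}.
$$

*This class contains a heavy-tailed law if $R$ is unbounded.*

Part (b) covers Laplace laws, two-term Gaussian mixtures, and Student laws with more than four degrees of freedom. For small kurtosis, the Gaussian law takes the role of $X_*$ at low signal-to-noise ratio (SNR).

**Theorem 3.** *In (1), let the noise be white Gaussian with variance $\sigma^2$. Let the signal be independent of the noise and $\mathcal X$-linear, where every law in $\mathcal X$ has fourth moment at most $\kappa<3$. Let its PSD range over any nonempty set $\mathcal U_\phi$ such that $x=\phi(\omega)/\sigma^2$ always satisfies*

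$$
\frac{x^2}{1+2x}\le\frac{3-\kappa}{22}. \tag{8}
$$

*Then $\Gamma_{\rm MR}=\inf_{\phi\in\mathcal U_\phi}\Gamma_{\rm G}(\phi)$.*

Whenever (7) holds, no use of higher-order statistics improves on filtered energies in the worst case.

*Exemplifications of the theorems:*

- **Non-Gaussian signal in white Gaussian noise.** Take $(f,g,u)=(\sigma^2,\sigma^2,\phi)$. For $\mathcal X_\kappa$, the integrand in (6) never exceeds $\log\frac{\kappa}{\kappa-1}$, and it tends to this value as the SNR grows. The Gaussian exponent (2) is unbounded. This difference occurs already at $\kappa=3$.

- **Gaussian signal in non-Gaussian white noise.** Take $(f,g,u)=(\sigma^2,\phi,\sigma^2)$. For $\mathcal X_\kappa$ and small $x=\phi/\sigma^2$, the integrand is asymptotic to $x^2/(2(\kappa-1))$. In Gaussian noise it is asymptotic to $x^2/4$.

- **No Gaussian component.** Take $g=0$ and $\mathcal X=\mathcal X_\kappa$. With $d$ the binary Kullback–Leibler divergence, assumption (A) alone gives
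$$
\Gamma_{\rm MR}=\inf_{f,u}\ \frac1{2\pi}\int_{\{u>f\}}d\Big(\frac{f(\omega)}{\kappa\,u(\omega)}\,\Big\|\,\frac1\kappa\Big)\,d\omega.
$$

- **Uncertain noise level.** In the preceding case, let $\phi$ be known and let the white noise variance lie in $[\sigma_-^2,\sigma_+^2]$. The exponent is positive exactly when $\phi>\sigma_+^2-\sigma_-^2$ on a set of positive measure.

- **Digital modulation.** Equiprobable pulse-amplitude constellations have kurtosis below $9/5$. Theorem 3 covers all of them when $\phi\le0.29\,\sigma^2$.

The proof has three steps. Section II establishes (5), which says that diagonal forms maximize the Laplace transform among quadratic forms with given eigenvalues. Section III turns this into a Chernoff bound for filtered energies. Section IV proves a matching converse by rotating the symbols at random within narrow frequency bands, so that the detector can learn little beyond the band energies. Section V combines the two bounds.

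## II. Symbol Classes that Possess a Dominance Structure

Inequality (5) is a lower-tail bound for quadratic forms. Related results include the Hanson–Wright inequalities for sub-Gaussian variables [8], [9], and Oliveira's fourth-moment bound for sample covariances [10]. For (7), we need a bound that is exact for every set of eigenvalues.

For $\mathcal X_\kappa$, put $p=1/\kappa$, $q=1-p$ and $\psi(t)=\Psi(2t)=q+pe^{-\kappa t}$. We remove one symbol at a time, using a scalar lemma and a matrix lemma.

**Lemma 1.** *If $X$ has a law in $\mathcal X_\kappa$, then for $t\ge0$ and $b\in\mathbb R$,*

$$
\mathbf E\,e^{-t(X+b)^2}\le e^{-\kappa t}e^{-tb^2}+q(1-e^{-\kappa t}).
$$

*Proof:* The variable $U=(X+b)^2$ has mean $m_1=1+b^2$. Since $\kappa\ge3$,

$$
\mathbf EU^2\le\kappa+6b^2+b^4\le m_2:=\kappa+2\kappa b^2+b^4.
$$

Put $y=m_2/m_1$ and $w=m_1^2/m_2$. We first use Bennett's argument [11]. The quadratic polynomial that interpolates $s\mapsto e^{-ts}$ at $0$ and is tangent to it at $y$ lies above it on $[0,\infty)$. Its leading coefficient is nonnegative. The law $(1-w)\delta_0+w\delta_y$ has moments $m_1$ and $m_2$, so

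$$
\mathbf E\,e^{-tU}\le1-w+we^{-ty}. \tag{9}
$$

For $b=0$, this is the assertion. For $b\ne0$, we have $0<\kappa<\kappa+b^2<y$. The functional

$$
\mathcal L(F)=wF(y)-F(\kappa+b^2)+qF(\kappa)+(p-w)F(0)
$$

vanishes on $1$, $s$ and $s^2$. It is therefore a multiple of the third divided difference at these four points, and the multiple is positive because $w>0$. The third derivative of $e^{-ts}$ is nonpositive, so $\mathcal L(e^{-t\,\cdot})\le0$. Combining this with (9) proves the lemma. $\Box$

**Lemma 2.** *Let $M=\begin{pmatrix}M'&v\\v^T&t\end{pmatrix}$ be an $n\times n$ positive semidefinite matrix with $t>0$, and let $B=M'-vv^T/t$. Then*

$$
e^{-\kappa t}\det\psi(M')+q(1-e^{-\kappa t})\det\psi(B)\le\det\psi(M).
$$

*Proof:* Put $z=v/\sqrt t$. For $0\le s\le t$, define

$$
L_s=\begin{pmatrix}B^{1/2}&0\\z^T&\sqrt s\end{pmatrix},
\qquad
K_s=L_sL_s^T=\begin{pmatrix}B&B^{1/2}z\\z^TB^{1/2}&|z|^2+s\end{pmatrix},
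$$

and let $D(s)=\det\psi(K_s)$. The matrix $K_s$ has the same eigenvalues as $L_s^TL_s$, which equals $M'\oplus0$ at $s=0$ and $M$ at $s=t$. Hence $D(0)=\det\psi(M')$ and $D(t)=\det\psi(M)$.

Only the last diagonal entry of $K_s$ depends on $s$. The identity $\psi'=-\kappa(\psi-q)$ and Cramer's rule give

$$
D'(s)=D(s)\,[(\psi'/\psi)(K_s)]_{nn}=-\kappa D(s)+\kappa q\det C_s,
$$

where $C_s$ is the leading $(n-1)\times(n-1)$ block of $\psi(K_s)$.

Let $(e_i)$ and $(e_i')$ be orthonormal eigenbases of $C_s$ and $B$, padded with a final zero. Then

$$
\log\det C_s\ge\sum_i e_i^T[\log\psi(K_s)]e_i
=\sum_i e_i'^T[\log\psi(K_s)]e_i'
\ge\log\det\psi(B).
$$

The first inequality is Jensen's for the concave function $\log$. The equality holds because both bases span the same subspace. The last inequality is Jensen's for the convex function $\log\psi$.

Thus $e^{\kappa s}[D(s)-q\det\psi(B)]$ is nondecreasing. Comparing $s=0$ with $s=t$ proves the lemma. $\Box$

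*Proof of Theorem 2(a):* We show that $\mathbf E\,e^{-X^TMX}\le\det\psi(M)$ by induction on $n$. The case $n=1$ is Lemma 1 with $b=0$.

Partition $M$ as in Lemma 2, and write $X=(X',X_n)$. If $t=0$, then $v=0$ and the induction hypothesis applies directly. Otherwise put $b=v^TX'/t$. Then

$$
X^TMX=X'^TBX'+t(X_n+b)^2,\qquad X'^TBX'+tb^2=X'^TM'X'.
$$

Applying Lemma 1 conditionally on $X'$ gives

$$
\mathbf E\,e^{-X^TMX}\le e^{-\kappa t}\,\mathbf E\,e^{-X'^TM'X'}+q(1-e^{-\kappa t})\,\mathbf E\,e^{-X'^TBX'}.
$$

The induction hypothesis and Lemma 2 complete the step.

A heavy-tailed member of $\mathcal X_\kappa$ is obtained by mixing the uniform law on $\{\pm1\}$ with a small amount of the unit-variance Laplace law. $\Box$

*Proof of Theorem 2(b):* Let $R_i$ be the independent random variances of the symbols, and put $D=\operatorname{diag}(R_i)$. Then

$$
\mathbf E\,e^{-X^TMX/2}=\mathbf E\det(\mathbf I+DM)^{-1/2}.
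$$

Let $a_j$ be the eigenvalues of $M$. In an orthonormal eigenbasis, let $w_{ij}$ be the square of the $i$th coordinate of the $j$th vector. The matrix $(w_{ij})$ is doubly stochastic.

The Golden–Thompson inequality [12] states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. If every $R_i$ is positive, it gives

$$
\operatorname{tr}e^{-s(D^{-1}+M)}\le\sum_{i,j}w_{ij}e^{-s(1/R_i+a_j)}.
$$

Insert this in $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$ and add $\log\det D$. The result is

$$
\log\det(\mathbf I+DM)\ge\sum_{i,j}w_{ij}\log(1+a_jR_i).
$$

By continuity, this also holds when some $R_i$ vanish. Independence, Hölder's inequality and the convex order now yield

$$
\mathbf E\det(\mathbf I+DM)^{-1/2}\le\prod_{i,j}\big[\mathbf E(1+a_jR_i)^{-1/2}\big]^{w_{ij}}\le\prod_j\Psi(a_j).
$$

The choice $R'=1$ gives the Gaussian law. Finally, $\mathbf E\,e^{\epsilon X_*^2}=\infty$ whenever $\Pr[R\ge1/(2\epsilon)]>0$. $\Box$

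For $\kappa<3$, we combine characteristic functions with a Brascamp–Lieb inequality, a method due to Ball [13]. We use the form in [14, Thm. 1(i)]: if $\zeta\sim\mathcal N(0,C)$ and $C\preceq\operatorname{diag}(r_iC_{ii})$, then for nonnegative measurable $F_i$,

$$
\mathbf E\prod_iF_i(\zeta_i)\le\prod_i\big(\mathbf EF_i(\zeta_i)^{r_i}\big)^{1/r_i}. \tag{10}
$$

**Lemma 3.** *Let the $X_i$ be independent, with mean zero, variance one and fourth moment at most $\kappa<3$. Put $a_0=(3-\kappa)/22$. If $0\preceq M\preceq a_0\mathbf I$, then*

$$
\mathbf E\,e^{-X^TMX/2}\le\det(\mathbf I+M)^{-1/2}.
$$

*Proof:* Let $\chi_i$ be the characteristic function of $X_i$, and put $F_i(x)=|\chi_i(x)|e^{x^2/2}$. The left side is the mean of $\prod_i\chi_i(x_i)$ under $\mathcal N(0,M)$. Tilting that law by $e^{-|x|^2/2}$ bounds it by

$$
\det(\mathbf I+M)^{-1/2}\,\mathbf E\prod_iF_i(\zeta_i),
\qquad \zeta\sim\mathcal N(0,C),\quad C=M(\mathbf I+M)^{-1}.
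$$

We have $C\preceq b\mathbf I$ with $b=a_0/(1+a_0)$. Omit the coordinates with $C_{ii}=0$, and apply (10) with $r_i=b/C_{ii}\ge1$. Dropping the index, it remains to show that

$$
\mathbf EF(\sqrt{b/r}\,G)^r\le1\qquad\text{for } r\ge1,\quad G\sim\mathcal N(0,1).
$$

Put $\theta=3-\kappa\in(0,2]$ and $s=x^2$. With $X'$ an independent copy of $X$,

$$
|\chi(x)|^2=\mathbf E\cos\big(x(X-X')\big)\le1-s+\frac{s^2}2-\frac{\theta s^2}{12}.
$$

For $0\le s\le2$, we have $1-s+s^2/2\in[1/2,1]$, and differentiation shows that $s+\log(1-s+s^2/2)\le s^3/3$. Together with $|\chi|\le1$, this gives

$$
\log F(x)\le\frac{s\eta}2,\qquad \eta=\min\Big\{1,\ \frac{s^2}3-\frac{\theta s}{12}\Big\}.
$$

The bound also holds for $s\ge2$, where $\eta=1$. In all cases $\eta^2\le s^2/3$.

Take $s=bG^2/r$ and $y=bG^2/2$. Since $(e^z-1-z)/z^2$ is increasing and $\eta\le1$,

$$
F^r\le e^{y\eta}\le1+y\eta+\eta^2(e^y-1-y)\le1-\frac{\theta sy}{12}+\frac{s^2}3(e^y-1).
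$$

The expectation of the last expression is

$$
1-\frac{\theta b^2}{8r}+\frac{b^2}{r^2}\big[(1+a_0)^{5/2}-1\big].
$$

This is at most one because $(1+\theta/22)^{5/2}\le1+\theta/8$ on $[0,2]$. That inequality holds at both endpoints, and hence throughout by convexity. $\Box$

## III. Asymptotic Behavior of Filter-Bank Energy Detectors

In Sections III and IV, we assume (A), (5) and $\mathcal N(0,1)\in\mathcal X$, and we write $\ell=\log\Psi$. Since Gaussian symbols are allowed, any independent part of $Z$ can be absorbed into $V$. Thus, for $0\le w\le u$, every law allowed for $(g+w,u-w)$ is also allowed for $(g,u)$. We call this the *absorption property*.

Applying (5) to one Gaussian symbol gives $\Psi(a)\ge(1+a)^{-1/2}$. Hence

$$
-\frac{hf}2\le J(h;f,g,u)\le\frac12\log\big(1+h(g+u)\big)-\frac{hf}2. \tag{11}
$$

It also follows that $X_*^2$ is not constant. With $G$ an independent standard Gaussian variable,

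$$
J=-hf/2-\log\mathbf E\,e^{-h(\sqrt g\,G+\sqrt u\,X_*)^2/2}.
$$

So $J$ is strictly concave in $h$. By (11), it has a unique maximizer on $[0,\infty)$. The maximizer and the maximum are continuous in $(f,g,u)$, and $0\le\max_hJ\le(g+u)/(2f)$.

Let $T_N(a)$ be the Toeplitz matrix of a real even function $a$. For bounded $a$, write $A_N\sim a$ if the operator norms of $A_N$ are bounded and $\|A_N-T_N(a)\|_F^2=o(N)$. The next lemma collects standard facts; see [15].

**Lemma 4.** *The relation $\sim$ respects sums, products, transposes and continuous functions of symmetric matrices. If $A_N\sim a$, then $N^{-1}\operatorname{tr}A_N\to\langle a\rangle$. If $E$ is a symmetric finite union of intervals, the projection $\Pi_E$ onto the discrete Fourier frequencies in $E$ satisfies $\Pi_E\sim1_E$.*

*Proof:* For trigonometric polynomials, $T_N(a)T_N(b)-T_N(ab)$ has bounded rank. So does the difference between $T_N(a)$ and the circulant matrix of $a$. Approximation by Fejér means, together with $\|T_N(a)\|_F^2\le N\langle a^2\rangle$, gives the product rule. The same approximation and Riemann sums give the assertion about $\Pi_E$. Continuous functions are handled by polynomial approximation, and traces by the Cauchy–Schwarz inequality. $\Box$

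Enumerate the nonzero finite filters with rational taps. Let the $j$th filter have taps $c^{(j)}_0,\dots,c^{(j)}_{L_j}$, squared frequency response $h_j$ and output energy

$$
Q_j=\sum_{n=L_j}^{N-1}\Big(\sum_l c^{(j)}_lY_{n-l}\Big)^2.
$$

Let $\bar\kappa\ge3$ bound the fourth moments in $\mathcal X$. The detector decides $\mathcal H_0$ if and only if some $f\in\mathcal U_0$ satisfies

$$
Q_j\le N\langle h_jf\rangle+\bar m\|h_j\|_\infty N^{3/4}
\quad\text{for all } j\le\alpha\sqrt N/\bar\kappa. \tag{12}
$$

Like Hoeffding's universal test [16], it does not depend on the alternative. Its acceptance region is closed, since $\mathcal U_0$ is weakly compact.

**Lemma 5.** *The detectors (12) belong to $\Delta_\alpha$.*

*Proof:* Under $\mathcal H_0$ with PSD $f$, we have $Q_j=X^TMX$, where $M$ has the same nonzero eigenvalues as $T_{N-L_j}(h_jf)$. Thus $\mathbf EQ_j\le N\langle h_jf\rangle$, and

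$$
\operatorname{Var}Q_j\le(\bar\kappa-1)\|M\|_F^2\le\bar\kappa N\bar m^2\|h_j\|_\infty^2.
$$

By Chebyshev's inequality, the true $f$ violates each constraint with probability at most $\bar\kappa/\sqrt N$. The union bound finishes the proof. $\Box$

**Lemma 6.** *Fix $(g,u)\in\mathcal U_1$, an index $j$ and a constant $K>0$. Put*

$$
g_K=\min(g,K),\qquad u_K=\min(u,K),\qquad \Lambda_{j,K}=\langle J(h_j;0,g_K,u_K)\rangle.
$$

*Uniformly over the laws allowed for $(g,u)$,*

$$
\mathbf E\,e^{-Q_j/2}\le e^{-N\Lambda_{j,K}+o(N)}.
$$

*Proof:* Put $n=N-L_j$. By absorption, the filter output has the law of $Z'+GX$. Here $Z'\sim\mathcal N(0,A)$ is independent of the symbol vector $X$, and

$$
A=T_n(h_jg_K),\qquad GG^T=T_n\big(h_j(u+g-g_K)\big)\succeq B:=T_n(h_ju_K).
$$

Let $P=(\mathbf I+A)^{-1/2}$. Integrate out $Z'$, apply (5), and use the facts that $\Psi$ is decreasing and $\Psi(0)=1$. This gives

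$$
\mathbf E\,e^{-Q_j/2}=\det P\cdot\mathbf E\,e^{-|PGX|^2/2}\le\det P\cdot\det\Psi(PBP).
$$

Infinitely many symbols are handled by truncation and bounded convergence. By Lemma 4, the logarithm of the right side is $-N\Lambda_{j,K}+o(N)$. $\Box$

## IV. Asymptotic Behavior of Randomly Rotated Symbols

Averaging over rotations is the classical invariance device for minimax testing [17]. We apply it within each frequency band. For $\rho>0$, define

$$
I(\rho)=\sup_{a\ge0}\,[-a\rho/2-\ell(a)].
$$

This function is finite because $-\ell(a)\le\frac12\log(1+a)$. It is convex, continuous and nonincreasing, and it vanishes on $[1,\infty)$.

On $(0,1]$, it is the Cramér rate function of $X_*^2$. On $[1,\infty)$, it is the Cramér rate function of the square of any heavy-tailed symbol. We use the lower bound in Cramér's theorem for open intervals, which holds without exponential moment assumptions [18, Thm. 2.2.3].

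**Lemma 7.** *Fix $\rho>0$. Let $X\in\mathbb R^n$ have independent coordinates, the last one standard Gaussian. Let the others have the law of $X_*$ if $\rho\le1$, and a fixed heavy-tailed law in $\mathcal X$ if $\rho>1$. Let $O$ be an independent Haar orthogonal matrix. Then $OX$ has a density $q_n$. For every sequence $\eta_n\to0$,*

$$
-\frac1n\log q_n(x)\le I(\rho)+\frac12\log(2\pi e\rho)+o(1)
$$

*uniformly over $\big||x|^2/n-\rho\big|\le\eta_n$.*

*Proof:* Fix a small $\eta>0$. By Cramér's theorem, $n^{-1}\sum_{i<n}X_i^2$ lies in $(\rho-2\eta,\rho-\eta)$ with probability at least $e^{-nI(\rho-2\eta)-o(n)}$. For large $n$, the density of $X_n^2$ is at least $e^{-2n\eta}$ on $(0,3n\eta)$. Hence the density $p_n$ of $|X|^2$ satisfies

$$
p_n(s)\ge e^{-n[I(\rho-2\eta)+2\eta]-o(n)}\qquad\text{for } |s/n-\rho|\le\eta_n.
$$

By spherical symmetry, $q_n(x)=2p_n(|x|^2)/(A_n|x|^{n-2})$, where $A_n$ is the area of the unit sphere. Stirling's formula gives $A_n|x|^{n-2}=(2\pi e\rho)^{n/2}e^{o(n)}$. Now let $\eta\downarrow0$. $\Box$

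**Lemma 8.** *Let $f\in\mathcal U_0$, let $u$ be a bounded PSD, and let $g$ be a PSD bounded away from zero. Let $k$ and $v$ be bounded even functions, with $v$ bounded below by a positive constant, and put $\rho=k^2f+v$. Suppose that $\rho\le1$ almost everywhere, or that $\mathcal X$ contains a heavy-tailed law.*

*If $\delta_N$ has false alarm probability at most $\alpha$ under $\mathcal N(0,T_N(f))$, then*

$$
\limsup_{N\to\infty}-\frac1N\log\beta_N(\delta_N;g,u)\le\langle H\rangle,
$$

*where*

$$
H=I(\rho)+\frac12\log\frac{\rho g}{vf}+\frac{(1-k\sqrt u)^2f+uv}{2g}-\frac12. \tag{13}
$$

*Proof:* Divide the range of $|\omega|$ into $b$ equal bands. Let $\Pi_1,\dots,\Pi_b$ be their Fourier projections. These are real, mutually orthogonal and sum to $\mathbf I$, and their ranks are $n_i=N/b+O(1)$. Let $\rho_i$ be the average of $\rho$ on band $i$, and let $\bar\rho$ be the resulting step function.

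Construct $\xi\in\mathbb R^N$ with independent components in the ranges of the $\Pi_i$, using Lemma 7 with parameter $\rho_i$ in band $i$. Given the rotations, $T_N(u)^{1/2}\xi$ has the form $GX$ with $GG^T=T_N(u)$.

This vector is a segment of an $\mathcal X$-linear process with PSD $u$. Indeed, take a sequence of vectors in $\ell^2$ whose Gram matrix is the infinite Toeplitz matrix of $u$. An orthogonal map of $\ell^2$ carries its first $N$ vectors to the zero-padded rows of $G$.

Averaging over the rotations shows that $\beta_N$ is at least the probability of deciding $\mathcal H_0$ under the joint density

$$
p(y,\xi)=q(\xi)\,\varphi\big(y-T_N(u)^{1/2}\xi\big).
$$

Here $q$ is the density of $\xi$, and $\varphi$ is the density of $\mathcal N(0,T_N(g))$.

We compare $p$ with the joint Gaussian density $\tilde p$ defined by

$$
Y\sim\mathcal N(0,T_N(f)),\qquad \xi=T_N(k)Y+T_N(v)^{1/2}\zeta,
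$$

where $\zeta\sim\mathcal N(0,\mathbf I)$ is independent of $Y$. Put $D=Y-T_N(u)^{1/2}\xi$. A quadratic form in $2N$ standard Gaussian variables with bounded operator norm has variance $O(N)$. Lemma 4 therefore gives the following limits in $\tilde p$-probability:

$$
\begin{aligned}
n_i^{-1}|\Pi_i\xi|^2&\to\rho_i,\\
N^{-1}D^TT_N(1/g)D&\to\Big\langle\frac{(1-k\sqrt u)^2f+uv}{g}\Big\rangle,\\
N^{-1}\log\tilde p(Y,\xi)&\to-\tfrac12\langle\log(2\pi ef)+\log(2\pi ev)\rangle.
\end{aligned}
$$

The matrix function $\begin{pmatrix}g&1\\1&1/g\end{pmatrix}$ is positive semidefinite. Taking a Schur complement in its block Toeplitz matrix gives $T_N(g)^{-1}\preceq T_N(1/g)$. Since $g$ and $\log g$ are integrable, Szegő's theorem [15] gives $N^{-1}\log\det T_N(g)\to\langle\log g\rangle$.

Let $H_b$ be (13) with $\bar\rho$ in place of $\rho$. These facts and Lemma 7 show that, for each $\epsilon>0$,

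$$
N^{-1}\log(\tilde p/p)\le\langle H_b\rangle+\epsilon
$$

with $\tilde p$-probability tending to one. Under $\tilde p$, the detector decides $\mathcal H_0$ with probability at least $1-\alpha$. Hence

$$
\beta_N\ge(1-\alpha-o(1))\,e^{-N(\langle H_b\rangle+\epsilon)}.
$$

As $b\to\infty$, we have $\bar\rho\to\rho$ in $L^1$, with values in a fixed compact subinterval of $(0,\infty)$. Thus $\langle H_b\rangle\to\langle H\rangle$, which proves the lemma. $\Box$

## V. Proofs of Theorems 1 and 3

*Proof of Theorem 1(a):* Lemma 5 controls the false alarm probability. Fix $(g,u)\in\mathcal U_1$ and $\Gamma'<\inf_f\Gamma(f,g,u)$. We claim that for each $f\in\mathcal U_0$, some pair $(j,K)$ satisfies

$$
\Lambda_{j,K}-\tfrac12\langle h_jf\rangle>\Gamma'. \tag{14}
$$

Start with the pointwise maximizer of $J$, and set it to zero where it exceeds a large constant. Next, replace it by a Fejér mean. By the Fejér–Riesz theorem, this mean is the squared response of a real finite filter, whose taps can be approximated by rationals. Finally, take $K$ large. By (11) and dominated convergence, each step changes $\langle J\rangle$ by an arbitrarily small amount. This proves the claim.

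Condition (14) is weakly open in $f$. Since $\mathcal U_0$ is weakly compact, a finite list of pairs $(j,K)$ serves every $f\in\mathcal U_0$. For large $N$, the detector uses all the filters in this list. A decision for $\mathcal H_0$ then implies that some pair in the list satisfies

$$
Q_j/2\le N(\Lambda_{j,K}-\Gamma')+O(N^{3/4}).
$$

By Markov's inequality and Lemma 6, each of these events has probability at most $e^{-N\Gamma'+o(N)}$, uniformly over the allowed laws. A union bound proves (a). $\Box$

*Proof of Theorem 1(b):* Replace $(g,u)$ by $(g+\epsilon u,(1-\epsilon)u)$ for small $\epsilon>0$. By absorption, this cannot increase $\beta_N$. It preserves the hypothesis of (b), and the new value of $\Gamma$ tends to the old one as $\epsilon\downarrow0$. We may therefore assume that $g$ is bounded away from zero.

At each frequency, let $h$ maximize $J$, and put $t=1+hg$ and $a=hu/t$. We define $\rho$ in two cases.

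- If $g+u\ge f$, then $\partial_hJ=0$ at the maximizer. Put $\rho=-2\ell'(a)\in(0,1]$.
- If $g+u<f$, then $h=a=0$. Put $\rho=(f-g)/u>1$.

In both cases,

$$
\frac gt+\frac{u\rho}{t^2}=f,\qquad I(\rho)=-\frac{a\rho}2-\ell(a). \tag{15}
$$

Choose

$$
k=\frac{\rho\sqrt u}{tf},\qquad v=\frac{\rho g}{tf}.
$$

Then (15) gives

$$
k^2f+v=\rho,\qquad \frac{\rho g}{vf}=t,\qquad (1-k\sqrt u)^2f+uv=\frac gt+\frac{u\rho h^2g^2}{t^2}.
$$

Substituting in (13), we obtain

$$
H=\frac12\log t-\ell(a)-\frac h2\Big(\frac gt+\frac{u\rho}{t^2}\Big)=\max_{h\ge0}J.
$$

It remains to meet the boundedness conditions of Lemma 8. Let $E_K$ be the set on which $u$, $k$, $v$ and $1/v$ are all at most $K$. Outside $E_K$, replace $(g,u)$ by $(g+u,0)$, and take $k=0$ and $v=1$. Absorption again permits this change. On the complement of $E_K$, the integrand becomes

$$
H=\frac12\Big[\log\frac{g+u}{f}+\frac{f}{g+u}-1\Big],
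$$

a fixed integrable function. The sets $E_K$ increase to a set of full measure. Applying Lemma 8 and letting $K\to\infty$ proves (b).

This argument used only the Gaussian law under $\mathcal H_0$, which gives the last assertion of the theorem. $\Box$

*Proof of Theorem 3:* Normalize $\sigma^2=1$, and let $x_0$ be the positive solution of $x_0^2/(1+2x_0)=a_0$. Use (12) with $\mathcal U_0=\{1\}$ and $\bar\kappa=3$. Repeat the proof of Theorem 1(a) with $(f,g,u)=(1,1,\phi)$ and $\Psi(a)=(1+a)^{-1/2}$.

Now $\Gamma(1,1,\phi)=\Gamma_{\rm G}(\phi)$, and the maximizer is

$$
h=\frac{\phi}{1+\phi}\le h_0:=\frac{x_0}{1+x_0}.
$$

The approximating filter can be chosen with $h_j\le h_0$. The spectra are bounded, so Lemma 6 needs neither truncation nor absorption. Moreover, $h_j\phi\le a_0(1+h_j)$ gives $PBP\preceq a_0\mathbf I$. Lemma 3 therefore replaces (5), and the detector attains $\Gamma_{\rm G}(\phi)$ for each $\phi\in\mathcal U_\phi$.

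For the converse, fix $N$. In the representation $T_N(\phi)^{1/2}\zeta$ of the Gaussian signal, replace each coordinate of $\zeta$ by a normalized sum of many independent symbols with a common law in $\mathcal X$. The resulting signals are allowed, and they converge in law to the Gaussian signal.

Because of the Gaussian noise, the conditional miss probability is a bounded continuous function of the signal vector. Hence $\beta_N$ is at least the miss probability for the Gaussian signal, whose exponent is at most (2). $\Box$

## VI. Concluding Remarks

For the symbol classes of Theorem 2, distributional uncertainty enters the minimax exponent through the single function $\Psi$. The adversary in the converse transmits the extremal symbol through a random rotation in each frequency band. In bands where the alternative has less power than the null, it uses heavy-tailed symbols, which supply the missing energy at no exponential cost.

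Four restrictions remain.

- The converse uses time-varying modulations. For time-invariant filters, Theorem 1(a) is a guarantee that need not be tight.
- If the signal and noise are independent and both non-Gaussian, the case $g=0$ is also only a guarantee, because (3) allows them to share symbols.
- The decay in (4) is uniform over modulations and symbol laws, but we do not claim uniformity over $\mathcal U_1$.
- For kurtosis below $3$, we have not determined the exponent outside the range (8).
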